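# A FINITE-SAMPLE BERNSTEIN-VON MISES THEOREM FOR PARTLY CENSORED DATA

Claude

*Autonomous unpublished manuscript*

**Abstract:** Suppose that some observations are exact and the others are only known to lie in sets, each of which contains an exact observation. For every such data set and every Dirichlet process prior, we bound the total variation distance between the posterior of the whole distribution and the Bayesian bootstrap of the maximum likelihood estimator, with the prior included among the weights. The constants are absolute. The leading term is the root of a sum of squared leverages, and its order cannot be improved. We deduce a finite-sample normal approximation for bounded linear functionals, and show that the distance is $O_P(n^{-1/2})$ for doubly censored data under the conditions of Kim (2009). Kim asserted that the two laws are equal, and we give a counterexample. We also prove that, among closed models in a finite open simplex, the weighted likelihood bootstrap is a posterior for all positive counts if and only if the model is a probability tree whose branching probabilities are each known or free.

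**Key words and phrases:** Bayesian bootstrap, Bernstein-von Mises theorem, censored data, Dirichlet process, leverage, total variation.

## 1. Introduction

Let $T_1,\ldots,T_n$ be i.i.d. with distribution $F$ on a Polish space. Some of them are recorded exactly. For each of the others we learn only a set $A_j$ containing it, which contributes the factor $F(A_j)$ to the likelihood. Double censoring (Turnbull (1974)), partial interval censoring (Huang (1999)) and incomplete contingency tables (Dickey, Jiang and Kadane (1987)) have this form. We give $F$ a Dirichlet process prior with base measure $\alpha$ (Ferguson (1973)). The posterior $\mathcal L_D$ is not conjugate, and is usually simulated by Markov chains (Doss (1994)).

Kim (2009) proposed to study this *direct* posterior through an *indirect* one, $\mathcal L_I$. To obtain it, one draws the law of the observables from a conjugate Dirichlet posterior and solves the self-consistency equations for $F$. Equivalently, one maximizes a randomly weighted likelihood, as in Rubin (1981) and Newton and Raftery (1994). Kim's Theorem 2 states that $\mathcal L_D=\mathcal L_I$ under double censoring, and his Bernstein-von Mises theorem rests on that statement. The statement is incorrect, as we show in Section 3.2. The objective of this paper is to determine to what extent the idea behind it is right.

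Equality does hold under right censoring; see Lo (1993) and the related work of Hjort (1991). Bernstein-von Mises theorems in weak topologies are available for complete data (Lo (1987), Ray and van der Vaart (2021)) and right censored data (Kim and Lee (2004)). The weighted likelihood bootstrap has been compared with the posterior asymptotically in parametric models (Newton and Raftery (1994), Lyddon, Holmes and Walker (2019), Pompe (2021)). Gaussian approximations in total variation require the dimension to be much smaller than $n$ (Boucheron and Gassiat (2009), Katsevich (2023)), whereas here each exact value carries its own parameter. For unrestricted censoring sets, the Dirichlet posterior can even be inconsistent (Ghosh, Hjort, Messan and Ramamoorthi (2006)).

Our main result, Theorem 2, assumes only that each $A_j$ contains an exact observation. It states that
$$\|\mathcal L_D-\mathcal L_I\|\le K\Big\{\varepsilon+\sum_o\alpha(o)\sigma_o+\sum_o e^{-c/\sigma_o}\Big\},$$
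where $\|\cdot\|$ is total variation distance and $c,K$ are absolute constants. Here $\varepsilon^2$ is a sum of squared leverages, and $o$ runs over the cells of positive prior mass generated by the $A_j$. The number $\sigma_o$ is a relative standard error for the estimated probability of exact observation on $o$, and is infinite if that estimate is not positive. Both $\varepsilon$ and the $\sigma_o$ are computed from one maximum likelihood fit. No sampling model is assumed, and the bound covers all functionals of $F$ at once, smooth or not.

Corollary 1 derives a normal approximation for bounded linear functionals. Theorem 3 gives rates for i.i.d. censoring by a Vapnik-Chervonenkis (VC) class, when the probability of exact observation is bounded below and small sets satisfy a moment condition. Corollary 2 gives the rate $n^{-1/2}$ under Kim's conditions, which supplies the missing step in his proof. Theorem 1 identifies the closed models in a finite open simplex for which the bootstrap is exactly Bayesian at all positive counts.

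The proof starts from Kim's change of variables. It shows that the bootstrap law differs from a product law by a determinant. We control this determinant by a Poincaré inequality. The moments needed for this follow from independence and log-concavity once the two laws are known to be moderately close, and a continuity argument removes that proviso.

Section 2 defines the two posteriors, and Section 3 treats exact equivalence. Section 4 proves the main theorem. Section 5 applies it and shows that its leading term is sharp. The Appendix contains an algebraic lemma.

## 2. The Direct and Indirect Posteriors

Let $t_i$, $i\in I$, be the exact values and $A_j$, $j\in J$, the censoring sets. Put $V=I\cup J$, and let $u_v\ge1$ be the multiplicities, so that $n=\sum_Vu_v$. Ties may be grouped or kept separate. Let $O$ be the set of cells of positive $\alpha$-measure in the partition generated by the $A_j$, and put $u_o=\alpha(o)$. For $i\in I\cup O$, let $k_{ji}$ indicate that the point or cell $i$ lies in $A_j$. We assume that no row of $k$ vanishes.

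Under both posteriors,
$$F=\sum_{i\in I}p_i\delta_{t_i}+\sum_{o\in O}p_oF_o,$$
where the $F_o$ are Dirichlet processes with base measures $\alpha(\cdot\cap o)$, independent of each other and of $p$. It therefore suffices to compare the laws of $p$.

- **Direct.** By Bayes' formula, $p$ has density proportional to
$$\prod_{i\in I\cup O}p_i^{u_i-1}\prod_{j\in J}(kp)_j^{u_j}.\tag{2.1}$$
When $\alpha=0$, we take this as the definition.
- **Indirect.** Draw independent $w_v\sim\mathrm{Gamma}(u_v,1)$ for $v\in V\cup O$, and let $p$ maximize $\sum_{I\cup O}w_i\log p_i+\sum_Jw_j\log(kp)_j$.

With $\mu=(\sum w_v)p$, the equations for the maximum are
$$w_i=\mu_i\{1-(k^\top b)_i\},\qquad w_j=b_j(k\mu)_j.\tag{2.2}$$
Under double censoring these are equations (2.1) of Kim (2009), the $b_j$ being the jumps of the censoring distributions.

Throughout, products, quotients and powers of vectors are coordinatewise, and $|\cdot|$ is the Euclidean norm.

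## 3. Exact Equivalence

### 3.1. The Jacobian

In this subsection $k$ is any real $J\times I$ matrix, and the $u_v$ are any positive numbers. Let $L=\{(z,kz):z\in\mathbb R^I\}$, so that $L^\perp=\{(-k^\top b,b)\}$. Fix $x^0,y^0\in(0,\infty)^V$. Let $\mathcal X$ and $\mathcal Y$ be the sets of positive vectors in $x^0+L$ and $y^0+L^\perp$, with coordinates $x_I$ and $y_J$.

**Lemma 1.** *The map $(x,y)\mapsto w=xy$ is a diffeomorphism of $\mathcal X\times\mathcal Y$ onto $(0,\infty)^V$. Its Jacobian is $D\prod_Iy_i\prod_Jx_j$, where*
$$D=\det(\mathrm{Id}+C_wC_w^\top),\qquad C_w=\mathrm{diag}(y_J/x_J)^{1/2}\,k\,\mathrm{diag}(x_I/y_I)^{1/2}.$$
*If the $w_v$ are independent $\mathrm{Gamma}(u_v,1)$, the law $Q$ of $(x,y)$ satisfies $dQ\propto D\,dP$. Here $P=P_1\otimes P_2$ is the probability measure with*
$$dP_1\propto e^{-\langle x,y^0\rangle}\prod_Ix_i^{u_i-1}\prod_Jx_j^{u_j}\,dx_I,\qquad dP_2\propto e^{-\langle x^0,y\rangle}\prod_Iy_i^{u_i}\prod_Jy_j^{u_j-1}\,dy_J.$$

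**Proof.** The function $\sum w_v\log x_v-\langle x,y^0\rangle$ is strictly concave on $\mathcal X$ and tends to $-\infty$ at the boundary and at infinity. Its unique stationary point is characterized by $w/x\in\mathcal Y$, so the map is bijective. Its derivative is
$$\begin{pmatrix}\mathrm{diag}(y_I)&-\mathrm{diag}(x_I)k^\top\\ \mathrm{diag}(y_J)k&\mathrm{diag}(x_J)\end{pmatrix},$$
and a Schur complement gives the determinant. The density follows from $\sum w_v=\langle x,y^0\rangle+\langle x^0,y\rangle-\langle x^0,y^0\rangle$. The measure $P$ can be normalized because $D\ge1$. ∎

The bijection is the weighted central path parametrization of linear programming (Megiddo (1989)). For the model of Section 2, take $I\cup O$ in place of $I$, $x=(\mu,k\mu)$ and $y=(1-k^\top b,b)$. Then $\langle x,y^0\rangle=\sum\mu_i$, so $\mu/\sum\mu_i$ has the direct law under $P$ and the indirect law under $Q$. Jacobian corrections of randomized optimizers also appear in Bardsley, Solonen, Haario and Laine (2014).

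### 3.2. A counterexample

Take one observation right censored at $1$ and one left censored at $2$. Let $\alpha$ give mass one to each of $[0,1]$, $(1,2]$ and $(2,\infty)$. Then $y=(1-b_2,\,1-b_1-b_2,\,1-b_1,\,b_1,\,b_2)$, and the Jacobian is
$$(1-b_1)(1-b_2)(\mu_1+\mu_2)(\mu_2+\mu_3)-b_1b_2\mu_1\mu_3.\tag{3.1}$$
Over the triangle $b_1,b_2>0$, $b_1+b_2<1$, the functions $(1-b_1)(1-b_2)$ and $b_1b_2$ integrate to $5/24$ and $1/24$. Hence the direct and indirect densities of $(p_1,p_3)$ are
$$\tfrac{24}{5}(1-p_1)(1-p_3)\qquad\text{and}\qquad 5(1-p_1)(1-p_3)-p_1p_3,$$
respectively. Lemma 1 of Kim (2009) retains only the first term of (3.1). It overlooks permutation cycles that pass through both a right and a left censored observation.

### 3.3. The models in which the bootstrap is exact

Let $\mathcal M$ be a nonempty relatively closed subset of the open simplex on a finite set $V$. Let $p(w)$ maximize $\sum w_v\log p_v$ over $\mathcal M$. It is unique for almost every $w$, because $\log p(w)$ is a subgradient of the maximum, a convex function of $w$.

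Call $\mathcal M$ *exact* if there is a $\sigma$-finite prior $\Lambda$ with the following property. For all positive integers $u_v$, the law of $p(w)$ under independent $\mathrm{Gamma}(u_v,1)$ weights is proportional to $\prod p_v^{u_v}\Lambda(dp)$.

Call $\mathcal M$ a *tree model* if it is the set of leaf distributions of a rooted binary tree in which each branching probability is either known or a separate free parameter in $(0,1)$.

**Theorem 1.** *$\mathcal M$ is exact if and only if it is a tree model.*

**Proof.** In a tree model, the fitted probability at a free node is the weight below one child divided by the weight below the node. These ratios are independent beta variables, as in Dennis (1991). Their law is the posterior for the prior $\prod dq/\{q(1-q)\}$.

Conversely, let $\mathcal M$ be exact and let the $w_v$ be standard exponential. Put $p=p(w)$, $x=(\sum w_v)p$ and $y=w/x$. Passing to counts $u$ tilts the law of $w/\sum w_v$ by $\prod(p_vy_v)^{u_v-1}$. Exactness thus says that every moment $E(\prod y_v^{u_v-1}\mid p)$ is almost surely constant. Given $p$, the vector $y$ is bounded, so these moments determine its law. Hence $y$ is independent of $p$, and so of $x$.

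Let $L$ be the span of the support of $p$. Since $\langle p,y-1\rangle=0$, independence gives $y\in1+L^\perp$. Any subspace is a graph over some set of coordinates, so Lemma 1 applies. It shows that $(x,y)$ has a positive density, equal to $e^{-\sum x_v}$ times the Jacobian.

It follows that $\mathcal M$ contains every positive probability vector in $L$. It contains no other point $q$, since $q$ would beat all those vectors for $w$ near $q$. By independence, the Jacobian is a function of $x$ times a function of $y$. Lemma 5 in the Appendix completes the proof. ∎

## 4. The Main Theorem

Assume in this section that each $A_j$ contains some $t_i$. Let $\hat F=\sum\hat p_i\delta_{t_i}$ maximize the likelihood among distributions on the exact values. It is given by (2.2) with $O$ removed and $w=u$. Put
$$\hat b_j=\frac{u_j}{n\hat F(A_j)},\qquad\hat\pi(t)=1-\sum_j\hat b_j1_{A_j}(t).$$
The function $\hat\pi$ estimates the probability that a value $t$ is observed exactly. When it is nonnegative, $\hat F$ is the nonparametric maximum likelihood estimator.

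Define the $J\times I$ matrix $C$, with columns $c_i$, and the matrix $N$ by
$$C_{ji}=\Big(\frac{u_j}{u_i}\Big)^{1/2}\frac{k_{ji}\hat p_i}{\hat F(A_j)},\qquad N=(\mathrm{Id}+CC^\top)^{-1/2}.$$
The *leverages* $\rho_v$, and the quantities built from them, are
$$\rho_i=|Nc_i|^2,\qquad\rho_j=1-(N^2)_{jj},\qquad\sigma_v^2=\frac{\rho_v}{u_v},\qquad\varepsilon^2=\sum_{v\in V}\frac{\rho_v^2}{u_v}.\tag{4.1}$$
If $H$ is the orthogonal projection on the graph of $C$, then $\rho_j=H_{jj}$ and $\rho_i=1-H_{ii}$. Note that $\sum_V\sigma_v^4\le\varepsilon^2$. For $o\in O$ put
$$e_o=\Big(\frac{k_{jo}\hat b_j}{\sqrt{u_j}\,\hat\pi(o)}\Big)_{j\in J},\qquad\sigma_o=|Ne_o|,$$
with $\sigma_o=\infty$ if $\hat\pi(o)\le0$.

**Theorem 2.** *There are absolute constants $c,K>0$ such that, for every finite $\alpha$ and every data set in which each censoring set contains an exact observation,*
$$\|\mathcal L_D-\mathcal L_I\|\le KR,\qquad R=\varepsilon+\sum_{o\in O}\alpha(o)\sigma_o+\sum_{o\in O}e^{-c/\sigma_o}.$$

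In this section $K$ denotes absolute constants that may change from line to line. We use three facts about a log-concave probability measure $\nu$ in any dimension.

- **(F1)** If $q$ is a polynomial of degree at most two and $\nu(|q|\le a)\ge1/2$, then $\|q\|_{L^4}\le Ka$. In particular, $\|q\|_{L^4}\le K\|q\|_{L^2}$ (Carbery and Wright (2001, Theorem 8)).
- **(F2)** If $q$ is affine, then $\nu(|q|>t\|q\|_{L^2})\le2e^{-t/K}$ (Borell (1974)).
- **(F3)** Integrating out variables preserves log-concavity of a function (Prékopa (1973)).

### 4.1. A comparison inequality

In the setting of Lemma 1, write $|\nabla f|^2=\sum w_v(\partial f/\partial w_v)^2$. Let $\rho_v(w)$ and $H_w$ be the leverages and projection of $C_w$. In the identity
$$dw/\sqrt w=\sqrt w\,d\log x+\sqrt w\,d\log y,$$
the two terms lie in the graph of $C_w$ and in its orthogonal complement. Hence
$$|\nabla\log x_j|^2=\frac{\rho_j(w)}{w_j},\qquad|\nabla\log y_i|^2=\frac{\rho_i(w)}{w_i},\tag{4.2}$$
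and every function $f(x_I,y_J)$ satisfies
$$|\nabla f|^2\le\sum_I\frac{(x_i\,\partial f/\partial x_i)^2}{w_i}+\sum_J\frac{(y_j\,\partial f/\partial y_j)^2}{w_j}.\tag{4.3}$$

**Lemma 2.** *If $\chi$ is locally Lipschitz with values in $[0,1]$, then*
$$\|P-Q\|\le2P(\chi<1)+2\Big[E_P\Big\{|\nabla\chi|^2+\chi^2\sum_v\frac{\rho_v(w)^2}{w_v}\Big\}\Big]^{1/2}.$$

**Proof.** Differentiation gives
$$d\log D=\sum_I\rho_i(w)\,d\log(x_i/y_i)-\sum_J\rho_j(w)\,d\log(x_j/y_j).$$
Also $\sqrt w\,d\log(x/y)=(2H_w-\mathrm{Id})(dw/\sqrt w)$, and $2H_w-\mathrm{Id}$ is an isometry. Thus $|\nabla\log D|^2=\sum\rho_v(w)^2/w_v$.

We may assume $P(\chi<1)\le1/2$. Let $d\tilde P=\chi^2dP/E_P\chi^2$, so that $\|P-\tilde P\|\le P(\chi<1)$. The function $\phi=(d\tilde P/dQ)^{1/2}$ is proportional to $\chi D^{-1/2}$. A gamma variable $W$ of unit scale satisfies $\mathrm{Var}\,f(W)\le E\{Wf'(W)^2\}$ (Cacoullos and Papathanasiou (1985)), and this inequality tensorizes. Therefore
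$$\|\tilde P-Q\|^2\le1-(E_Q\phi)^2=\mathrm{Var}_Q\phi\le\frac{E_P|\nabla\chi-\frac12\chi\nabla\log D|^2}{E_P\chi^2}.\qquad∎$$

### 4.2. The log-concave case

Let $C$ now be any real $J\times I$ matrix with graph $L$. Let $u_v\ge1$, and define $\varepsilon$ by (4.1). Fix $\xi^0\in\mathbb R^V$ with $r=|\xi^0|\le1/2$. Apply Lemma 1 with $k=C$, $x^0=\sqrt u+\xi^0$ and $y^0=\sqrt u$. Write
$$x=\sqrt u\,X=\sqrt u+\xi,\qquad y=\sqrt u\,Y=\sqrt u+\eta,\qquad w=uXY=u+\sqrt u\,\zeta.$$
Then $\xi-\xi^0\in L$ and $\eta\in L^\perp$. Put $\delta_i=Y_i-1$ for $i\in I$, and $\delta_j=X_j-1$ for $j\in J$.

**Lemma 3.** *There is an absolute $c_0>0$ such that, if $\varepsilon\le c_0$ and $r\le c_0$, then $\|P-Q\|\le K(\varepsilon+r^2)$. Moreover,*
$$E_P\{\langle h,\xi\rangle^2+\langle h,\eta\rangle^2+\langle h,\zeta\rangle^2\}\le K|h|^2\quad\text{for all }h\in\mathbb R^V,\tag{4.4}$$
$$E_P\delta_v^2\le K\{\sigma_v^2+(\xi^0_v)^2\},\qquad P(\max_v|\delta_v|>1/8)\le K(\varepsilon^2+r^4).\tag{4.5}$$

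**Proof.** All expectations are under $P$, which is log-concave. In Steps 1 and 2 we assume that $\|P-Q\|\le1/4$. Step 3 removes this assumption.

*Step 1: moments.* By Chebyshev's inequality, $Q(|\langle h,\zeta\rangle|\le2|h|)\ge3/4$. The same event has $P$-probability at least $1/2$. Since $\langle h,\zeta\rangle$ is quadratic in $(x,y)$, (F1) gives $E\langle h,\zeta\rangle^2\le K|h|^2$. Denoting means by bars, we get $|\bar\zeta|\le K$. Similarly, $Q(w_v\ge u_v/2)\ge1/2$ gives $\bar w_v\ge u_v/8$.

By independence, $\bar x\bar y=\bar w$. Thus $(\bar x,\bar y)$ is the point that Lemma 1 assigns to the weights $\bar w$. To locate it, move $\zeta$ along the segment from $\xi^0$ to $\bar\zeta$. The corresponding $(\xi,\eta)$ moves continuously from $(\xi^0,0)$ to $(\bar\xi,\bar\eta)$. The relation $w=uXY$ can be rewritten as
$$\xi+\eta=\frac{\zeta+\sqrt u\,\delta^2}{1+\delta}.$$
Put $z=\xi-\xi^0+\eta$, so that $\xi-\xi^0=Hz$ and $\eta=z-Hz$. Then
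$$|\sqrt u\,\delta|\le r+|z|,\qquad|\delta_v|\le r+\sigma_v|z|.$$
As long as $\max|\delta_v|\le1/4$, we have
$$|z|\le r+\tfrac43\{|\zeta|+\tfrac14(r+|z|)\}.$$
This gives $|z|\le2r+2|\zeta|\le K$, and then $\max|\delta_v|\le r+K\sqrt\varepsilon\le1/8$ for small $c_0$. By continuity, these bounds hold on the whole segment. Hence $|\bar\xi|,|\bar\eta|\le K$. Since $\bar X_v\bar Y_v\ge1/8$, all $\bar X_v$ and $\bar Y_v$ are at least $1/10$.

Independence also gives $E(\zeta\mid X)=\bar Y\xi+\text{constant}$. Therefore
$$\mathrm{Var}\langle h,\xi\rangle\le\mathrm{Var}\langle h/\bar Y,\zeta\rangle\le K|h|^2,$$
and likewise for $\eta$. This proves (4.4). Applying (4.4) to the rows of $H$ and $\mathrm{Id}-H$ gives the first part of (4.5). Then (F1) gives $\sum E\delta_v^4\le K(\varepsilon^2+r^4)$, and the second part follows.

*Step 2: a cutoff.* Let $\|\cdot\|_F$ be the Frobenius norm, and define
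$$M=C\,\mathrm{diag}(X_I)C^\top,\qquad\Theta=N(M-CC^\top)N,$$
$$W=\mathrm{Id}-(\mathrm{Id}+M)^{-1},\qquad S=\mathrm{diag}(Y_J-1),$$
$$U_1=\|\Theta\|_F^2,\qquad U_2=\|W^{1/2}SW^{1/2}\|_F^2.$$
Define $U_3,U_4$ in the same way after exchanging $(I,X,C)$ with $(J,Y,-C^\top)$. The estimates below use only (4.4) and independence, so they also hold after this exchange. Let $U_5=\max|\delta_v|$. Put $\chi=\prod_{l=1}^5\chi_0(U_l)$, where $\chi_0$ equals one on $[0,1/8]$, vanishes on $[1/4,\infty)$, and is linear in between. Let $\mathcal G=\{\max_lU_l\le1/4\}$.

We have $\Theta=\sum_i(X_i-1)(Nc_i)(Nc_i)^\top$. Applying (4.4) to each entry gives $EU_1\le K\varepsilon^2$.

On $\{U_1\le1/4\}$, the identity $(\mathrm{Id}+M)^{-1}=N(\mathrm{Id}+\Theta)^{-1}N$ shows that $\|W-(\mathrm{Id}-N^2)\|_F\le2\|\Theta\|_F$. With $v_i=(\mathrm{Id}+M)^{-1}c_i$, we obtain on this event
$$\sum_j\frac{W_{jj}^2}{u_j}\le2\varepsilon^2+8U_1,\qquad|v_i|^2\le c_i^\top(\mathrm{Id}+M)^{-1}c_i\le2\rho_i.\tag{4.6}$$
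The matrix $W$ depends only on $X$, so (4.4) gives $E(U_2\mid X)\le K\sum W_{jj}^2/u_j$. With (4.5), (4.6) and Markov's inequality, this yields
$$P(\chi<1)\le K(\varepsilon^2+r^4).$$

Next we bound the random leverages. If $c^j$ is the $j$th row of $C$, then
$$\rho_j(w)=\frac{Y_j}{X_j}\,c^j\{\mathrm{diag}(Y_I/X_I)+C^\top\mathrm{diag}(Y_J/X_J)C\}^{-1}c^{j\top}.$$
Let $B=\mathrm{diag}(1/X_I)+C^\top C$. Then $CB^{-1}C^\top=W$ and $\|B^{-1/2}C^\top SCB^{-1/2}\|_F^2=U_2$. On $\mathcal G$, the matrix in braces is therefore at least $\frac34(B+C^\top SC)\succeq\frac38B$. Consequently
$$\rho_j(w)\le4Y_jW_{jj},\qquad\frac{\rho_j(w)}{w_j}\le K,\qquad\frac{\rho_j(w)^2}{w_j}\le\frac{KY_jW_{jj}^2}{u_j}\quad\text{on }\mathcal G.\tag{4.7}$$
By independence and (4.6), $E\{1_{\mathcal G}\sum_jY_jW_{jj}^2/u_j\}\le K\varepsilon^2$. Together with the exchanged estimate, this gives
$$E\Big\{\chi^2\sum_v\rho_v(w)^2/w_v\Big\}\le K\varepsilon^2.$$

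It remains to bound $\nabla\chi$. On $\mathcal G$,
$$\Big|\frac{\partial U_1}{\partial X_i}\Big|=2|c_i^\top N\Theta Nc_i|\le\rho_i,\qquad\Big|\frac{\partial U_2}{\partial Y_j}\Big|=2|(WSW)_{jj}|\le W_{jj},$$
$$\Big|\frac{\partial U_2}{\partial X_i}\Big|=2v_i^\top SWSv_i\le2|Sv_i|^2.$$
By (4.3), it follows that on $\mathcal G$
$$|\nabla U_1|^2+|\nabla U_2|^2\le K\sum_I\frac{X_i(\rho_i^2+|Sv_i|^4)}{u_i}+K\sum_J\frac{Y_jW_{jj}^2}{u_j}.$$
By (4.4) and (F1), $E(|Sv_i|^4\mid X)\le|v_i|^4\max_jE(Y_j-1)^4\le K|v_i|^4$. In view of (4.6), the integral of the last display over $\mathcal G$ is at most $K\varepsilon^2$.

Finally, (4.2), (4.7) and its exchanged form give $|\nabla U_5|\le K$ on $\mathcal G$. This gradient contributes only when $U_5\ge1/8$, an event of probability at most $K(\varepsilon^2+r^4)$. Hence $E|\nabla\chi|^2\le K(\varepsilon^2+r^4)$, and Lemma 2 gives $\|P-Q\|\le K(\varepsilon+r^2)$.

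*Step 3: continuity.* Replace $(C,\xi^0)$ by $(sC,s\xi^0)$ for $0\le s\le1$, and call the resulting laws $P_s,Q_s$. By the spectral theorem, the leverages are nondecreasing in $s$. For small $c_0$, Steps 1 and 2 therefore show that
$$\|P_s-Q_s\|\le1/4\quad\text{implies}\quad\|P_s-Q_s\|\le1/8.$$
In the coordinates $(X_I,Y_J)$, the unnormalized density of $P_s$ is continuous in $s$ and dominated by a multiple of a product of gamma densities. The probability density of $Q_s$ converges almost everywhere as $s\to s_0$, for each $s_0$. By dominated convergence and Scheffé's lemma, $\|P_s-Q_s\|$ is continuous. It vanishes at $s=0$, where $D=1$. Hence it never exceeds $1/8$, and Steps 1 and 2 apply at $s=1$. ∎

### 4.3. The prior

Cells with $\alpha(o)<1$ destroy log-concavity. We condition on the prior cells' masses, which act as a shift of $\xi_J$. For $d\in\mathbb R^J$ define
$$\mathcal Z(d)=\int_{X>0}\prod_IX_i^{u_i-1}\prod_JX_j^{u_j}\,e^{-\sum_Vu_vX_v}\,dX_I,\qquad\text{where }\xi_J=C\xi_I+d.$$

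**Lemma 4.** *There is an absolute $c_1\in(0,c_0]$ such that, if $\varepsilon\le c_1$, then $\log\{\mathcal Z(d)/\mathcal Z(0)\}\le K|Nd|$ for all $d$. If also $|Nd|\le c_1$, then $\log\{\mathcal Z(d)/\mathcal Z(0)\}\ge-K|Nd|$.*

**Proof.** By (F3), $\mathcal Z$ is log-concave. Let $|Nd|=a$, a small absolute constant. Append $d$ to $C$ as a new column of multiplicity one. This replaces $N^2$ by $N^2-N^2dd^\top N^2/(1+a^2)$. The old column leverages do not increase, the new one is at most $a^2$, and the row leverages increase by a total of at most $a^2$. Thus Lemma 3 applies with $r=0$ and with $\varepsilon$ replaced by at most $\varepsilon+2a^2$.

The new coordinate $X_*=w_*/Y_*$ has the log-concave density $f(t)\propto e^{-t}\mathcal Z((t-1)d)$ on $t>0$. By Lemma 3, the law of $w_*$ is close to standard exponential, and $|Y_*-1|\le1/8$ with probability close to one. For small $a$ and $c_1$, each of $(0,1/2)$ and $(2,4)$ therefore has mass at least $1/K$ under $f$.

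Log-concavity now gives $f\ge1/K$ on $[1/2,2]$. It also gives $f\le K$, since $f((t+t')/2)^2\ge f(t)f(t')$ for $t'\in[1/2,2]$ and $f$ integrates to one. The concave function $\log f$ is thus bounded on $[1/2,2]$, and hence $K$-Lipschitz on $[3/4,5/4]$. This proves both inequalities for shifts with $|Nd|\le a/4$. Concavity extends the upper bound along rays. ∎

**Proof of Theorem 2.** We may assume that $R$ is smaller than any given absolute constant. Then $\varepsilon$ and all $\sigma_o$ are small.

Let $\hat x,\hat y$ be the fitted values of $x,y$ on $V$. Put $X_v=x_v/\hat x_v$ and $Y_v=y_v/\hat y_v$. For $o\in O$, put $g_o=\hat\pi(o)\mu_o$ and $Y_o=y_o/\hat\pi(o)$. In the notation of Section 4.2, the constraints become
$$\xi_J=C\xi_I+d,\qquad d=\sum_og_oe_o,\qquad\eta_I=-C^\top\eta_J,\qquad Y_o=1-\langle e_o,\eta_J\rangle.$$
Moreover, $w_o=g_oY_o$ and
$$\sum_{I\cup O}\mu_i=\sum_Og_o+\sum_Vu_vX_v.\tag{4.8}$$
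For fixed $g$, the variables indexed by $V$ form the system of Section 4.2, with $\xi^0$ the projection of $(0,d)$ on $L^\perp$. Thus
$$r=|Nd|\le\sum_og_o\sigma_o.$$
When $r\le c_1$, call its two laws $P^d$ and $Q^d$.

Let $\Gamma$ be the law of independent $g_o\sim\mathrm{Gamma}(\alpha(o),1)$. Then $E_\Gamma r\le R$ and $\Gamma(r>c_1)\le KR$. Define $P^*$ and $Q^*$ by drawing $g$ from $\Gamma(\cdot\mid r\le c_1)$, and the remaining variables from $P^d$ and $Q^d$, respectively. Lemma 3 gives $\|P^*-Q^*\|\le KR$.

Consider first the direct law $P_1$ of the full model. By (4.8), $g$ has law proportional to $\mathcal Z(d)\Gamma(dg)$. Given $g$ with $r\le c_1$, the vector $X$ has the same law as under $P^d$. Lemma 4 yields
$$E_\Gamma\Big|\frac{\mathcal Z(d)}{\mathcal Z(0)}-1\Big|\le\prod_o(1-K\sigma_o)^{-\alpha(o)}-1+KE_\Gamma r\le KR.$$
So the laws of $\mu$ under $P_1$ and $P^*$ are within $KR$.

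Now consider the indirect law $Q$ of the full model. Deleting the columns $O$ can only decrease the determinant $D$. Comparing the normalized densities supplied by Lemma 1, we find that $Q\ge\Phi\cdot\Gamma(dg)Q^d$ on $\{r\le c_1\}$, where
$$\Phi=\prod_oY_o^{\alpha(o)}e^{-g_o(Y_o-1)}$$
if all $Y_o>0$, and $\Phi=0$ otherwise. Hence
$$\|Q-Q^*\|\le KR+E_{Q^*}(1-\Phi)_+\le KR+E_{P^*}(1-\Phi)_+.$$
The projection of $(0,e_o)$ on $L^\perp$ has norm $\sigma_o$. Thus (4.4) and (F2) give, for an absolute $c$,
$$E_{P^d}|Y_o-1|\le K\sigma_o,\qquad P^d(|Y_o-1|>1/2)\le2e^{-c/\sigma_o}.$$
If all $|Y_o-1|\le1/2$, then $1-\Phi\le\sum_o\{2\alpha(o)+g_o\}|Y_o-1|$. Therefore $E_{P^*}(1-\Phi)_+\le KR$, and the triangle inequality completes the proof. ∎

### 4.4. Normal approximation

Let $f$ be bounded and measurable, and suppose $R<\infty$. Let $\iota_v$ be the derivative of $\hat Ff=\int f\,d\hat F$ with respect to $u_v$. When $\hat\pi(t)>0$, let $\iota(t)$ be the derivative at zero with respect to the weight of an added exact observation at $t$. Then $s^2=\sum_Vu_v\iota_v^2$ is the infinitesimal jackknife variance.

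**Corollary 1.** *Under the assumption of Theorem 2, if $R<\infty$ and $s>0$, the bounded Lipschitz distance between $N(0,1)$ and the direct posterior of $(Ff-\hat Ff)/s$ is at most*
$$K\Big\{R+\max_{v\in V}\sigma_v+\frac{\sum_Vu_v|\iota_v|^3}{s^3}+\int\Big(\frac{|\iota|}{s}+\frac1n\Big)d\alpha\Big\}.$$

**Proof.** Assume that $R$ is small and $\hat Ff=0$. At a cost of $KR$, we work under $P^*$. Put $h_i=f(t_i)\hat x_i/\sqrt{u_i}$, $h_J=0$ and $a=Hh$. Since $\xi+\eta=\zeta-\xi\eta/\sqrt u$,
$$\Big(\sum\mu_i\Big)Ff=\langle a,\zeta\rangle+\Big\{\langle h,\xi^0\rangle+\sum_o\frac{g_oF_of}{\hat\pi(o)}\Big\}-\sum_V\frac{a_v\xi_v\eta_v}{\sqrt{u_v}}.$$
The last sum is of second order, and $\xi^0$ is linear in $g$. Differentiating this identity at the fit shows that $a_v=n\sqrt{u_v}\,\iota_v$, and that the term in braces equals $n\sum_og_oF_o\iota$. Thus $|a|=ns$, and that term has mean absolute value at most $Kn\int|\iota|\,d\alpha$.

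In the last sum, condition on $X$ for the terms in $J$, and on $Y$ for those in $I$. By (4.4) and (4.5), its $L^2(P^d)$ norm is at most $K|a|(\max_V\sigma_v+r)$.

The law of $\zeta$ is within $KR$ of that of independent standardized gamma variables, which are sums of exponentials. The Berry-Esseen bound in Wasserstein distance for $\langle a,\zeta\rangle/|a|$ gives the third term.

Finally, (4.8) reads $\sum\mu_i=n+\sum g_o+\langle\sqrt u,\xi\rangle$. By (4.4) and the Cauchy-Schwarz inequality, replacing $\sum\mu_i$ by $n$ costs a further $K(n^{-1/2}+n^{-1}\int d\alpha)$. By Hölder's inequality, $n^{-1/2}$ is at most the third term. ∎

## 5. Applications and Sharpness

### 5.1. Random censoring

Let $T\sim F_0$. Independently of $T$, let $\mathcal C$ be a random finite family of disjoint sets of positive $F_0$-probability, taken from a class $\mathcal A$. We observe the member of $\mathcal C$ containing $T$ if there is one, and $T$ itself otherwise. Put $\pi(t)=\Pr(t\notin\bigcup\mathcal C)$.

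**Theorem 3.** *Let the data be $n$ independent copies of this observation. Suppose that $\mathcal A$ is a suitably measurable VC class, that $\inf_t\pi(t)>0$, and that $E\sum_{A\in\mathcal C}F_0(A)^{-\beta}<\infty$ for some $\beta\in(0,1]$. Then, for every fixed finite $\alpha$,*
$$\|\mathcal L_D-\mathcal L_I\|=O_P(n^{-\beta/2}).$$

**Proof.** Constants may now depend on the model. Take all $u_v=1$. Let $G$ be the intensity measure of $\mathcal C$, which is finite. An observed set has subdistribution $F_0(A)G(dA)$. Define
$$m_j=nF_0(A_j),\qquad\lambda_j=\sum_{i\in I}\frac{k_{ji}}{\pi(t_i)},\qquad\pi_b=1-\sum_jb_j1_{A_j},$$
and let $\pi^*$ be $\pi_b$ at $b_j=1/m_j$. We have
$$E\sum_j\min(1,m_j^{-2})\le n^{-\beta}\int F_0(A)^{-\beta}\,dG.$$
Hence $\sum m_j^{-2}=O_P(n^{-\beta})$, and all $m_j\ge1$ with probability tending to one.

Given observation $j$, the variable $\lambda_j$ is a sum of $n-1$ bounded nonnegative i.i.d. terms with mean $F_0(A_j)$. Its second moment about $m_j$ is at most $Km_j$. If $m_j\ge1$, its fourth is at most $Km_j^2$. Since $E\sum1/m_j=G(\mathcal A)$,
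$$\sum_j(\lambda_j/m_j-1)^2=O_P(1),\qquad\max_j|\lambda_j/m_j-1|=o_P(1).\tag{5.1}$$
In particular, Theorem 2 applies with probability tending to one.

The function $1-\pi^*$ is an average of $n$ i.i.d. functions, with mean $1-\pi$ and an integrable envelope. The dual of a VC class is a VC class (Assouad (1983)). So the Glivenko-Cantelli theorem (van der Vaart and Wellner (1996)) gives $\sup|\pi^*-\pi|=o_P(1)$. Conditioning on $t_i=t$ bounds the mean square of $(\pi^*-\pi)(t_i)$ by
$$n^{-2}+n^{-1}\int1_A(t)F_0(A)^{-1}\,dG.$$
Integration gives $E\sum_i(\pi^*-\pi)^2(t_i)\le1+G(\mathcal A)$.

By (2.2), $\hat b$ maximizes the concave function $\sum_i\log\pi_b(t_i)+\sum_j\log b_j$. With $\psi(z)=z-1-\log z$, it equivalently minimizes
$$\sum_i\psi\{\pi_b(t_i)/\pi(t_i)\}+\sum_j\psi(\lambda_jb_j).$$
The preceding estimates show that this is $O_P(1)$ at $b_j=1/m_j$. Hence $\sum\psi(\lambda_j\hat b_j)=O_P(1)$. This bounds $\max\lambda_j\hat b_j$ and then $\sum(\lambda_j\hat b_j-1)^2$ in probability. By (5.1), $\sum(m_j\hat b_j-1)^2=O_P(1)$. Thus
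$$\sum_j\hat b_j^2=O_P(n^{-\beta}),\qquad\sup|\hat\pi-\pi^*|\le\sum_j\frac{|m_j\hat b_j-1|}{m_j}=o_P(1).$$

With probability tending to one, $\hat\pi$ is therefore bounded below. The matrix $C_{ji}=k_{ji}\hat b_j/\hat\pi(t_i)$ then has row sums one, bounded column sums, and entries at most $K\hat b_j$. It follows that
$$\rho_j\le\sum_iC_{ji}^2\le K\hat b_j,\qquad\rho_i^2\le\Big(\sum_jC_{ji}^2\Big)^2\le K\sum_jC_{ji}\hat b_j^2,\qquad\sigma_o^2\le K\sum_j\hat b_j^2.$$
So $\varepsilon$ and $\max_o\sigma_o$ are $O_P(n^{-\beta/2})$. The number of cells is polynomial in $n$, by Sauer's lemma for the dual class. Hence $R=O_P(n^{-\beta/2})$. ∎

Theorem 3 allows intervals, and rectangles in any fixed dimension. It does not cover pure interval censoring, where $\pi=0$. Nor does it cover bivariate right censoring of continuous lifetimes, where observed sets can have probability zero.

### 5.2. Double censoring

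Let $T\ge0$ be left censored at $Z_1$ and right censored at $Z_2\ge Z_1$, with $(Z_1,Z_2)$ independent of $T$. Write $S_T,S_1,S_2$ for the survival functions. Conditions A1–A6 of Kim (2009) include the following.

- The three functions are continuous on $[0,\infty)$, and $S_T(0)=S_2(0)=1>S_1(0)$.
- For $t>0$, we have $0<S_T(t)<1$ and $S_2(t)>S_1(t)$.
- Almost surely, $Z_1\in\{0\}\cup[\tau_0,\tau]$ for some $0<\tau_0<\tau<\infty$.

**Corollary 2.** *Under these conditions, if $\alpha$ has support $[0,\infty)$, then $\|\mathcal L_D-\mathcal L_I\|=O_P(n^{-1/2})$ for the laws of $F$ on the whole half-line.*

**Proof.** Let $F'$ be $F$ with $(\tau,\infty)$ collapsed to a point, and let $F''$ be $F$ conditioned on $(\tau,\infty)$. Count every observation known to lie in $(\tau,\infty)$ as an exact observation of that point.

The prior and the likelihood both factorize, so $F'$ and $F''$ are independent under $\mathcal L_D$. They are also independent under $\mathcal L_I$. Indeed, $F'$ depends on the tail weights only through their sum, and $F''$ only through their ratios. In each case the two factors are the corresponding posteriors for the collapsed data and for the tail data.

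The tail data are only right censored. Under both laws of $F''$, the hazards of the successive cells are independent beta variables. Their parameters are the total $u$ in the cell and the total $u$ known to lie beyond it. So these two laws agree.

In the collapsed model, $\pi=S_2-S_1$ on $[0,\tau]$ and $\pi=S_2(\tau)$ at the added point. Thus $\pi$ is bounded below. Every censoring set that can be observed has probability at least $\min\{1-S_T(\tau_0),S_T(\tau)\}$. Theorem 3 applies with $\beta=1$. ∎

Section 4 of Kim (2009) concerns the indirect posterior, and uses the asserted equality only to pass to the direct one. Corollary 2 justifies that passage.

### 5.3. Sharpness

Take $\alpha=0$ and $q$ disjoint blocks of three points. In each block, observe each of the three points and each of the sets $\{1,2\}$ and $\{2,3\}$ exactly $m$ times. The leverages do not depend on $m$ or $q$, so $\varepsilon$ is a constant multiple of $(q/m)^{1/2}$.

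Under both laws, the vectors of within-block proportions are i.i.d. By (3.1), their density ratio in one block is proportional to
$$1-\kappa_m\frac{p_1p_3}{(1-p_1)(1-p_3)}.$$
Here $\kappa_m$ is the mean of $b_1b_2/\{(1-b_1)(1-b_2)\}$ under the density proportional to
$$\{(1-b_1)(1-b_2)\}^m\{b_1b_2(1-b_1-b_2)\}^{m-1}.$$
By Laplace's method, $\kappa_m$ has a positive limit. The direct law of $(p_1,p_3)$ is asymptotically normal, with nonsingular covariance of order $1/m$. The one-block distance is therefore at least $m^{-1/2}/K$ for all $m$.

Choose an event attaining this distance, and count the blocks in which it occurs. This gives two binomial laws with $q$ trials whose success probabilities differ by at least $m^{-1/2}/K$. Hence
$$\|\mathcal L_D-\mathcal L_I\|\ge K^{-1}\min(1,\varepsilon).$$
Theorem 2 is thus attained up to a constant for all $q$ and $m$. Since $n=5qm$, the two posteriors merge in this family if and only if $q^2/n\to0$.

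## A. Appendix

**Lemma 5.** *Let $L\subset\mathbb R^V$ be a subspace containing a positive vector, and take $x^0\in L$ and $y^0=1$ in Lemma 1. If the Jacobian has the form $f(x)g(y)$, then the positive probability vectors in $L$ form a tree model.*

**Proof.** For a subspace $\mathcal S\subset\mathbb R^E$, let the columns of $A$ be an orthonormal basis, and put $H=AA^\top$. The sets $B$ of rows with $\det A_B\ne0$ are the bases of a matroid. We use the following standard results (Duffin (1965), Brylawski (1971), Oxley (2011)).

1. A connected minor of a connected matroid can be reached by single deletions and contractions through connected matroids.
2. A connected matroid with no minor $U_{2,4}$ or $M(K_4)$ is series-parallel. If it has at least three elements, it has a series or parallel pair avoiding any prescribed element.
3. The real subspace representing $M(K_4)$ is unique up to rescaling of coordinates.

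*The polynomial $\Delta$.* Put $\Omega=\mathrm{diag}(y)H+\mathrm{diag}(x)(\mathrm{Id}-H)$. By the Cauchy-Binet formula,
$$\Psi_{\mathcal S}(x,y):=\det\Omega=\sum_B(\det A_B)^2\prod_{e\in B}y_e\prod_{e\notin B}x_e.$$
The same formula shows that the Jacobian of Lemma 1 is a constant multiple of $\Psi_L$.

Suppose that $\mathcal S$ and $\mathcal S^\perp$ are nonzero. For $x\in\mathcal S$ and $y\in\mathcal S^\perp$, we have $\Omega(x-y)=0$ and $1^\top\Omega=0$. So $\mathrm{adj}\,\Omega=\Delta_{\mathcal S}(x,y)(x-y)1^\top$ for a scalar $\Delta_{\mathcal S}$. Jacobi's formula gives
$$\frac{\partial\Psi_{\mathcal S}}{\partial y_e}=x_e\Delta_{\mathcal S},\qquad\frac{\partial\Psi_{\mathcal S}}{\partial x_e}=-y_e\Delta_{\mathcal S}\qquad\text{on }\mathcal S\times\mathcal S^\perp.\tag{A.1}$$
Nonzero linear forms in $x$ and in $y$ are coprime. Hence $\Delta_{\mathcal S}$ is a polynomial, homogeneous in each of $x$ and $y$. Say that $\mathcal S$ *splits* if $\Delta_{\mathcal S}$ is a function of $x$ times a function of $y$. This property is unchanged by rescaling coordinates, or by exchanging $\mathcal S$ and $\mathcal S^\perp$.

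*Splitting passes to connected minors.* Suppose that the matroid of $\mathcal S$ is connected, with at least three elements. Let $\mathcal S'$ be obtained by deleting coordinate $e$. Setting $y_e=0$ turns $\Psi_{\mathcal S}$ into a nonzero constant multiple of $x_e\Psi_{\mathcal S'}$. By (A.1), the same relation holds between the two polynomials $\Delta$. The form $x_e$ is nonzero on $\mathcal S\cong\mathcal S'$, so $\mathcal S'$ splits if $\mathcal S$ does. Contraction is the dual operation, and result 1 gives the claim.

*The two excluded minors do not split.* A representation of $U_{2,4}$ can be rescaled to $x_0=s$ and $x_v=t-t_vs$, where $t_1,t_2,t_3$ are distinct. At $s=1$, (A.1) gives
$$\Delta\propto\sum_{v=1}^3y_v\prod_{l\ne v}(t-t_l),\qquad y_1+y_2+y_3=0.$$
The choices $(1,-1,0)$ and $(0,1,-1)$ give nonzero multiples of $t-t_3$ and $t-t_1$, which are not proportional.

The matroid $M(K_4)$ is represented by the six sums of consecutive terms of $(\mu_1,\mu_2,\mu_3)$. Let coordinate $0$ be the total. At $y_0=-1$, (A.1) shows that $\Delta$ is proportional to (3.1), which is not a product.

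*Conclusion.* Let $E=\{0\}\cup V$ and $\mathcal S=\{(\sum x_v,x):x\in L\}$. Then
$$\mathcal S^\perp=\{(-t,y):y\in t1+L^\perp\}.$$
The matroid is connected. Indeed, a component avoiding $0$ would force $\sum x_vy_v=0$ over that component, which is impossible for positive $x$ and $y=1$.

We have $\Psi_L\propto\partial\Psi_{\mathcal S}/\partial x_0$. The hypothesis, (A.1) and homogeneity show that $\mathcal S$ splits. Its matroid therefore has neither excluded minor.

If $V$ has at least two elements, result 2 gives a parallel or series pair $v,v'\in V$.

- In the parallel case, $x_v/x_{v'}$ is constant on the positive part of $L$. The division of $p_v+p_{v'}$ between the two outcomes is known.
- In the series case, $y_v$ and $y_{v'}$ are proportional on $\mathcal S^\perp$. They are equal, since $\mathcal S^\perp$ contains $(-1,1,\ldots,1)$. So $L$ contains the difference of the two coordinate vectors, and the division is free.

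Merging the two outcomes is, up to rescaling, a deletion in the first case and a contraction in the second. The merged model is again the set of positive probability vectors in a subspace, and its matroid is connected and has neither excluded minor. Induction on the size of $V$ produces the tree. ∎
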